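\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\range}{range}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{Sharp error bounds and adaptive quadrature points for verified partial eigenvalue computations of Hermitian generalized eigenproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many shifted linear systems must be solved to verify the $m$ eigenvalues of a Hermitian generalized eigenproblem in an interval.
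As in the contour integral methods of Imakura, Morikuni, and Takayasu, $m$ is known, the matrix $B$ is positive semidefinite, and the starting block satisfies a rank condition.
Their error bounds call for about $g^{-1}\log(1/\eps)$ quadrature points for relative gap $g$ and accuracy $\eps$.
We form Lehmann enclosures from the solutions at arbitrary nonreal points and bound their widths by a Blaschke product.
With the same trapezoidal points, the factor $g^{-1}$ improves to $g^{-1/2}$.
With adaptive points, the count drops to leading order to $(2/\pi^2)\log(1/g)\log\tau+m\log_3\log(1/\eps)$, where $\tau$ bounds the tangent of the angle between the starting space and the eigenspace.
For fixed $m$ and block size $m$, both constants are optimal as $g\to0$ with $\log\log(1/g)=o(\log\tau)$.
If instead $\tau\ge3$ is fixed, the optimal count is of order $\log\log(1/g)+\log\log(1/\eps)$.
All counts refer to exact solves.
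Optimality is in the worst case, among deterministic methods that use only shifted solves whose shifts are nonreal or lie in the isolating interval.
\end{abstract}

\section{Introduction}
Let $A,B\in\mathbb{C}^{n\times n}$ be Hermitian, with $B$ positive semidefinite and $\det(zB-A)\not\equiv0$.
Our task is to enclose rigorously the eigenvalues $\lambda_1\le\dots\le\lambda_m$ of
\begin{equation}\label{eq:gevp}
A\bv{x}=\lambda B\bv{x},\qquad \bv{x}\ne\bv{0},
\end{equation}
that lie in a given interval $\Omega=[\gamma-\rho,\gamma+\rho]$.
Their number $m$, with multiplicity, is taken as given, and the end points are not eigenvalues.
Choose $\hat\rho\ge\rho$ such that $(\gamma-\hat\rho,\gamma+\hat\rho)$ is known to contain no further eigenvalue; $\hat\rho=\rho$ is always allowed.
After replacing $A$ by $(A-\gamma B)/\hat\rho$, the \emph{isolating interval} $(-1,1)$ contains exactly $m$ eigenvalues.
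Let
\[
\max_{i\le m}|\lambda_i|\le q,\qquad 0<q<1,\qquad \ell=\log\frac{1+q}{1-q}.
\]
If $\hat\rho>\rho$, one may take $q=\rho/\hat\rho$.
The relative gap is $g=1-q$, so that $\ell\approx\log(2/g)$.

Two lines of work address this task.
The first combines variational bounds with matrix factorizations.
Lehmann~\cite{Lehmann} derived enclosures from a trial space, and Behnke~\cite{Behnke} used such bounds in verified computations.
Beattie~\cite{Beattie} and Barrenechea et al.~\cite{BBB} studied their behavior as the trial space improves.
Yamamoto~\cite{Yamamoto} used Sylvester's law of inertia.
See \cite{Rump} for a survey.
The second line needs only solutions of shifted systems $(z_jB-A)Y_j=BV$, $j=1,\dots,N$.
Imakura, Morikuni, and Takayasu~\cite[Theorems~3.2 and 3.3]{IMT1} turned the block Sakurai--Sugiura Hankel method~\cite{ISN} into a verification method.
They bounded the error of the complex moments under the trapezoidal rule by
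\begin{equation}\label{eq:old}
(\operatorname{rank}B-m)\,\|V^\Hs BV\|_{\mathsf F}\,\frac{q^N}{1-q^N},\qquad q=\rho/\hat\rho<1.
\end{equation}
They later improved $q^N$ to $q^{2N}$ by the Rayleigh--Ritz procedure~\cite[Theorem~2.4]{IMT2}, which is the best published bound of this kind that we know.
In both cases, $N$ grows like $g^{-1}\log(1/\eps)$.

More is known about approximation without verification.
G\"uttel et al.~\cite{GPTV} used Zolotarev filters, whose degree grows like the product $\ell\log(1/\eps)$.
Austin and Trefethen~\cite{AT} used filters with real poles.
Beckermann et al.~\cite{BGV} analyzed rational Ritz values by potential theory, and Shao and Nakatsukasa~\cite{SN} analyzed zooming in on the poles of a sampled resolvent.
The local cubic convergence of the Rayleigh quotient iteration is classical~\cite{Parlett}.

In this study, we replace \eqref{eq:old} by a bound for the widths of the eigenvalue enclosures themselves.
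The starting block enters through a number $\tau$, which is finite under the rank condition of \cite{IMT1}.
Assuming exact solves, we obtain the following results.
\begin{enumerate}
\item For any distinct nonreal points, the widths are at most $30\tau^2\beta^2$ whenever $\tau\beta\le1/10$, where $\beta$ is the size of an explicit Blaschke product at the eigenvalues (Theorem~\ref{th:main}).
The eigenvalues need not be separated from each other.
For prescribed points with $\beta\le\tau^{-2}$ on $[-q,q]$ and $\tau\ge2$, the bound is sharp in the worst case up to an absolute factor (Theorem~\ref{th:sharp}).
\item For the trapezoidal points of \cite{IMT1,IMT2}, the rate $q^{2N}$ becomes $\exp(-0.9N\sqrt{1-q^2})$ (Corollary~\ref{cor:trap}).
Thus $g^{-1}$ improves to $g^{-1/2}$ with the same linear systems.
\item Adaptive points make the dependence on $\eps$ additive and doubly logarithmic (Theorem~\ref{th:count}).
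For block size $m$, $\ell\ge1$, $\tau\ge8\ell$, and $\eps\le1/\ee$, the least possible number of solves is, up to absolute factors,
\[
\ell\log\tau+m\log\Bigl(1+\frac{\ell}{m}\log\frac1\eps\Bigr).
\]
For fixed $m$, as $\ell\to\infty$ with $\log\ell=o(\log\tau)$, it is asymptotic to
\[
\frac{2}{\pi^2}\,\ell\log\tau+m\log_3\log\frac1\eps .
\]
For fixed $m$ and $\tau\ge3$, it is of order $1+\log\ell+\log\log(1/\eps)$, which is doubly logarithmic in the gap as well (Theorem~\ref{th:optimal}).
\end{enumerate}
The lower bounds concern deterministic methods that see the pencil only through shifted solves, with shifts nonreal or in $(-1,1)$.
They allow adaptively chosen right-hand sides.

Several ingredients are borrowed.
The enclosures are Lehmann's, on a rational Krylov space~\cite{Ruhe}.
Our test function follows the idea of applying the Faber transform to a reciprocal Blaschke product~\cite{BR}.
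The first points of our algorithm are Zolotarev's, and the later ones imitate the Rayleigh quotient iteration.
The lower bounds use a resisting oracle, as is customary for matrix--vector products~\cite{Kuczynski,Nemirovsky}.

We use the following notation.
Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean or spectral norm.
We put $E=(-\infty,-1]\cup[1,\infty)$, $\mathcal I=[-\ell/2,\ell/2]$, and $t_i=\artanh\lambda_i\in\mathcal I$.
The \emph{relative width} of $[l,u]\subset[-1,1]$ is $\artanh u-\artanh l$.
It is at least $u-l$, and accuracy $\eps$ will mean relative width at most $\eps$.
We write $X\asymp X'$ if $X/X'$ lies between two positive constants.

Section~\ref{sec:review} reviews the complex moments and defines the enclosures, and Section~\ref{sec:bound} bounds their widths.
Section~\ref{sec:impl} gives the adaptive algorithm, and Section~\ref{sec:opt} proves the lower bounds.
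Section~\ref{sec:ex} evaluates the bounds for sample parameters, and Section~\ref{sec:concl} concludes.

\section{Complex moments and Lehmann enclosures}\label{sec:review}
For nonreal $z$, the matrix $zB-A$ is nonsingular and
\begin{equation}\label{eq:spec}
B^{1/2}(zB-A)^{-1}B^{1/2}=\sum_{k=1}^n\frac{\bv e_k\bv e_k^\Hs}{z-\lambda_k}.
\end{equation}
Here the $\bv e_k$ are orthonormal, $\lambda_k\in E\cup\{\infty\}$ for $k>m$, and the finite $\lambda_k$ are the eigenvalues of \eqref{eq:gevp}; see Appendix~\ref{app}.
We write $f(T)=\sum_kf(\lambda_k)\bv e_k\bv e_k^\Hs$, where values at $\infty$ are limits, and $\Pi=\sum_{k\le m}\bv e_k\bv e_k^\Hs$.
These objects are used only in the analysis.

Let $V\in\mathbb C^{n\times L}$, $\hat V=B^{1/2}V$, and $M\ge1$.
The methods of \cite{IMT1,IMT2} use the moments and the block Hankel matrix
\[
\mathsf M_p=\frac1{2\pi\ii}\oint_\Gamma z^pV^\Hs B(zB-A)^{-1}BV\dd z=\sum_{k\le m}\lambda_k^p\,\hat V^\Hs\bv e_k\bv e_k^\Hs\hat V,
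\qquad H_M=(\mathsf M_{i+j})_{i,j=0}^{M-1},
\]
where $\Gamma$ surrounds only $\lambda_1,\dots,\lambda_m$.
They assume that $\operatorname{rank}H_M=m$.

Let $z_1,\dots,z_N$ be distinct nonreal points, $N\ge M$, and put
\[
Y_j=(z_jB-A)^{-1}BV,\qquad Z_j=z_jY_j-V,\qquad Y=[Y_1,\dots,Y_N],\qquad Z=[Z_1,\dots,Z_N].
\]
The first $M-1$ points take the place of the higher moments.
They define the \emph{starting space} $\mathcal V=\range B^{1/2}[V,Y_1,\dots,Y_{M-1}]$.
We measure its quality by a number $\tau\ge1$ such that
\begin{equation}\label{eq:tau}
\text{for each $\bv x\in\range\Pi$ there is $\bv v\in\mathcal V$ with }\Pi\bv v=\bv x\text{ and }\|\bv v-\bv x\|\le\tau\|\bv x\|.
\end{equation}
The shortest such $\bv v$ depends linearly on $\bv x$.

\begin{lemma}\label{lem:tau}
If $\operatorname{rank}H_M=m$, then \eqref{eq:tau} holds with
\[
\tau=\bigl(M\,\|V^\Hs BV\|\,\|H_M^\dagger\|\bigr)^{1/2}\prod_{j<M}\frac{|z_j|(1+|z_j|)}{|\operatorname{Im}z_j|},
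\]
where $H_M^\dagger$ is the pseudoinverse.
\end{lemma}
\begin{proof}
Let $S=[\Pi\hat V,T\Pi\hat V,\dots,T^{M-1}\Pi\hat V]$ and $h(x)=\prod_{j<M}(z_j-x)$.
Then $H_M=S^\Hs S$, $\range S=\range\Pi$, and $\|H_M\|\le M\|\hat V\|^2$, so that $\tau\ge1$.
Given $\bv x\in\range\Pi$, there is $\bv c=(\bv c_p)_{p=0}^{M-1}$ with $S\bv c=h(T)\bv x$ and $\|\bv c\|\le\|H_M^\dagger\|^{1/2}\|\bv x\|\prod_{j<M}(1+|z_j|)$.
The vector $\bv v=\sum_p(x^p/h)(T)\hat V\bv c_p$ lies in $\mathcal V$ by partial fractions, and $\Pi\bv v=\bv x$.
On $E\cup\{\infty\}$ we have
\[
|x^p/h(x)|\le\prod_{j<M}|x/(z_j-x)|\le\prod_{j<M}|z_j|/|\operatorname{Im}z_j|.
\]
The claim follows from $\sum_p\|\bv c_p\|\le\sqrt M\|\bv c\|$.
\end{proof}

For real $l<u$, define the computable matrix
\[
K(l,u)=(Z-lY)^\Hs B(Z-uY).
\]
For $\bv c=(\bv c_j)_{j=1}^N$, \eqref{eq:spec} gives
\begin{equation}\label{eq:form}
\bv c^\Hs K(l,u)\bv c=\sum_{k=1}^n(\lambda_k-l)(\lambda_k-u)\Bigl|\sum_{j=1}^N\frac{\bv e_k^\Hs\hat V\bv c_j}{z_j-\lambda_k}\Bigr|^2,
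\end{equation}
where a term with $\lambda_k=\infty$ is read as its limit.
Thus $K(l,u)$ is Hermitian.
Let $\nu(l,u)$ be its number of negative eigenvalues.
Lehmann's bounds are
\begin{equation}\label{eq:encl}
\begin{aligned}
\underline\lambda_i&=\sup\bigl(\{-1\}\cup\{l\in(-1,1):\nu(l,1)\ge m-i+1\}\bigr),\\
\overline\lambda_i&=\inf\bigl(\{1\}\cup\{u\in(-1,1):\nu(-1,u)\ge i\}\bigr).
\end{aligned}
\end{equation}
Since $K$ is affine in each argument, they are found from two Hermitian pencils of order $NL$.

\begin{lemma}[Lehmann]\label{lem:lehmann}
For any $V$ and any points, $\underline\lambda_i\le\lambda_i\le\overline\lambda_i$ holds for $i=1,\dots,m$.
\end{lemma}
\begin{proof}
In \eqref{eq:form}, only the terms with $\lambda_k\in(l,u)$ can be negative, and each has rank at most one.
Hence $(l,u)$ contains at least $\nu(l,u)$ eigenvalues.
Now use that $(-1,1)$ contains exactly $m$.
\end{proof}

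The matrix $K$ contains every quadrature rule on the points $z_M,\dots,z_N$.
Indeed, let $f$ be a linear combination of $1/(z_j-x)$, $j\ge M$.
Its products with $1$ and with $1/(z_i-x)$, $i<M$, are linear combinations of $1/(z_j-x)$, $1\le j\le N$.
Therefore, for $\bv v\in\mathcal V$ there is $\bv c$, depending linearly on $\bv v$, such that
\begin{equation}\label{eq:filter}
\bv c^\Hs K(l,u)\bv c=\sum_{k=1}^n(\lambda_k-l)(\lambda_k-u)|f(\lambda_k)|^2|\bv e_k^\Hs\bv v|^2.
\end{equation}
We may thus use weights that depend on the unknown eigenvalues, without having to compute them.

\section{Error bound of the enclosures}\label{sec:bound}
Every $z\in\mathbb C\setminus E$ has the form $z=\tanh(s+\ii\varphi)$ with $s\in\mathbb R$ and $|\varphi|<\pi/2$.
The map
\[
\sigma(z)=\ee^{s+\ii\varphi}=\sqrt{(1+z)/(1-z)}
\]
takes $\mathbb C\setminus E$ conformally onto the right half-plane, and $E\cup\{\infty\}$ corresponds to its boundary.
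The Green's function of $\mathbb C\setminus E$ with pole $z$, evaluated at $\tanh t$, is
\begin{equation}\label{eq:G}
G(t,z)=\log\Bigl|\frac{\ee^t+\overline{\sigma(z)}}{\ee^t-\sigma(z)}\Bigr|=\artanh\frac{\cos\varphi}{\cosh(t-s)}.
\end{equation}
It is largest for $\varphi=0$, so that
\begin{equation}\label{eq:Gint}
0<G(t,z)\le\log\coth\frac{|t-s|}2,\qquad\int_{\mathbb R}\log\coth\frac{|t|}2\dd t=\frac{\pi^2}2.
\end{equation}
Write $z_j=\tanh(s_j+\ii\varphi_j)$ and $\sigma_j=\sigma(z_j)$, and define
\[
\Bl(\sigma)=\prod_{j=M}^N\frac{\sigma-\sigma_j}{\sigma+\bar\sigma_j},\qquad
\Phi(t)=\sum_{j=M}^NG(t,z_j)=-\log|\Bl(\ee^t)|,\qquad
\beta=\max_{i\le m}\ee^{-\Phi(t_i)}.
\]
We have $|\Bl|=1$ on the imaginary axis.
In the right half-plane, the Schwarz--Pick lemma gives
\begin{equation}\label{eq:SP}
\bigl||\Bl(\sigma)|-|\Bl(\sigma')|\bigr|\le\frac{|\Bl(\sigma)-\Bl(\sigma')|}{|1-\overline{\Bl(\sigma')}\Bl(\sigma)|}\le\Bigl|\frac{\sigma-\sigma'}{\sigma+\bar\sigma'}\Bigr|.
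\end{equation}

\begin{theorem}\label{th:main}
Let $z_1,\dots,z_N$ be distinct and nonreal, assume \eqref{eq:tau}, and suppose that $\tau\beta\le1/10$.
Then
\[
\overline\lambda_i-\underline\lambda_i\le\artanh\overline\lambda_i-\artanh\underline\lambda_i\le30\,\tau^2\beta^2,\qquad i=1,\dots,m.
\]
\end{theorem}
\begin{proof}
Fix $i$, and put $d=15\tau^2\beta^2\le0.15$, $\alpha=\ee^{t_i}$, $\alpha'=\ee^{t_i-d}$, and $l=\tanh(t_i-d)$.
Note that $\beta\le0.1$ and that $1/\Bl(-\sigma)=\overline{\Bl(\sigma)}$ for $\sigma>0$.
The rational function
\[
h(\sigma)=\frac{1/\Bl(\sigma)-1/\Bl(-\alpha)}{\sigma+\alpha}
\]
vanishes at infinity and has only the simple poles $\sigma_M,\dots,\sigma_N$.
Hence $h(\sigma)+h(-\sigma)$ is a linear combination of the functions $1/(\sigma^2-\sigma_j^2)$.
With $\sigma^2=(1+x)/(1-x)$ we have
\[
x-z_j=\frac{2(\sigma^2-\sigma_j^2)}{(1+\sigma^2)(1+\sigma_j^2)},\qquad
x-l=\frac{2(\sigma^2-\alpha'^2)}{(1+\sigma^2)(1+\alpha'^2)},\qquad x-1=\frac{-2}{1+\sigma^2}.
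\]
Thus $f(x)=(1+\sigma^2)(h(\sigma)+h(-\sigma))$ is admissible in \eqref{eq:filter}, and for real $x$
\[
\omega(x):=\frac{1+\alpha'^2}4(x-l)(x-1)|f(x)|^2=(\alpha'^2-\sigma^2)\,|h(\sigma)+h(-\sigma)|^2.
\]

First let $x\in E\setminus\{1\}$, so that $\sigma=\ii y$ with $y$ real.
Then
\begin{equation}\label{eq:outer}
\omega(x)\le(\alpha'^2+y^2)\frac{4(1+\beta)^2}{\alpha^2+y^2}\le4.84.
\end{equation}
This extends to $x=1$ and $x=\infty$ by continuity.

Next let $x=\lambda_k$ with $i\le k\le m$, so that $\sigma=\ee^{t_k}\ge\alpha$.
By the definition of $\beta$ and by \eqref{eq:SP},
\[
|h(\sigma)|\ge\frac{\beta^{-1}-\beta}{\sigma+\alpha},\qquad
|h(-\sigma)|=\frac{|\Bl(\sigma)-\Bl(\alpha)|}{\sigma-\alpha}\le\frac{1+\beta^2}{\sigma+\alpha},
\]
with a limit if $\sigma=\alpha$.
The quotient $(\sigma^2-\alpha'^2)/(\sigma+\alpha)^2$ increases with $\sigma$, so it is at least $(1-\ee^{-2d})/4\ge d(1-d)/2$.
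Therefore
\begin{equation}\label{eq:inner}
-\omega(\lambda_k)\ge\frac{d(1-d)}2\,\frac{(1-\beta-\beta^2-\beta^3)^2}{\beta^2}\ge\frac{15\cdot0.85\cdot0.79}2\,\tau^2\ge5\tau^2.
\end{equation}

For $\bv x\in\operatorname{span}\{\bv e_i,\dots,\bv e_m\}$, take $\bv v$ from \eqref{eq:tau} and $\bv c$ from \eqref{eq:filter}, both linear in $\bv x$.
By \eqref{eq:outer} and \eqref{eq:inner},
\[
\frac{1+\alpha'^2}4\,\bv c^\Hs K(l,1)\bv c\le-5\tau^2\|\bv x\|^2+4.84\|\bv v-\bv x\|^2\le-0.16\,\tau^2\|\bv x\|^2.
\]
Hence $\nu(l,1)\ge m-i+1$, and $\artanh\underline\lambda_i\ge t_i-d$.
Replacing $A$ by $-A$ and $z_j$ by $-z_j$ preserves $\mathcal V$, $\tau$, and $\beta$, and turns $K(l,u)$ into $K(-u,-l)$.
This gives $\artanh\overline\lambda_i\le t_i+d$.
\end{proof}

We first apply the theorem to the points of \cite{IMT1,IMT2}, which lie on the circle of radius $q=\rho/\hat\rho$ after scaling.

\begin{corollary}\label{cor:trap}
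Assume $\operatorname{rank}H_M=m$, let $N\ge2M$ be even, and use the points $q\ee^{\ii\theta_j}$ with $\theta_j=(2j-1)\pi/N$.
Put $\tau^2=16^{M-1}M\|V^\Hs BV\|\|H_M^\dagger\|$.
Then the relative widths are at most
\[
30\,\tau^2\,\ee^{2M-2}\exp\bigl(-0.9N\sqrt{1-q^2}\bigr),
\]
provided this number is at most $0.3$.
For $M=1$, the same holds with the number $120\tau^2q^{2N}$.
\end{corollary}
\begin{proof}
At least $2\lfloor N/3\rfloor\ge M-1$ points have $|\sin\theta_j|\ge1/2$.
List $M-1$ of them first.
Lemma~\ref{lem:tau} then gives \eqref{eq:tau}.
Since $|z_j|<1$, we have $|\varphi_j|<\pi/4$.
Also, $|\tanh2s_j|=2q|\cos\theta_j|/(1+q^2)\le|\cos\theta_j|$, whence $\cosh s_j\le1/|\sin\theta_j|$.
The set of points is invariant under $z\mapsto-z$, and
\[
\frac1{\cosh(t-s)}+\frac1{\cosh(t+s)}\ge\frac2{\cosh t\cosh s}.
\]
For $t\in\mathcal I$ we have $1/\cosh t\ge\sqrt{1-q^2}$, so \eqref{eq:G} yields
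\[
\sum_{j=1}^N\tanh G(t,z_j)\ge\sqrt{\frac{1-q^2}2}\sum_{j=1}^N|\sin\theta_j|=\frac{\sqrt{2(1-q^2)}}{\sin(\pi/N)}\ge0.45N\sqrt{1-q^2}.
\]
As $\tanh G\le\min\{1,G\}$, we get $\Phi(t)\ge0.45N\sqrt{1-q^2}-(M-1)$, and Theorem~\ref{th:main} applies.

For $M=1$, the function $\Bl(\sigma(z))$ is analytic and bounded by one in the unit disk, and it vanishes where $z^N=-q^N$.
The Schwarz lemma gives $|\Bl(\sigma(x))|\le(x^N+q^N)/(1+q^Nx^N)\le2q^N$ on $[-q,q]$.
\end{proof}

The bound has no explicit factor $\operatorname{rank}B-m$.
The factor $\|H_M^\dagger\|$ is absent from \eqref{eq:old} because \eqref{eq:old} concerns the moments.
In \cite{IMT1}, the conditioning of $H_M$ enters afterwards, when the Hankel pencil is solved.

\section{Implementation}\label{sec:impl}
We now choose the points in two stages.
The first makes $\tau\beta\le1/10$, and the second cubes the error bound in each round.
Throughout this section, $\ell\ge1$, the points $z_1,\dots,z_{M-1}$ are fixed with $|z_j|<1$, and \eqref{eq:tau} holds.
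A \emph{solve} is the solution of one shifted system with a block of right-hand sides.

\begin{lemma}\label{lem:zol}
Let $\mathcal I'$ be a compact interval of length $\ell'>0$, and let $0<\delta<1$.
There are
\[
J=\Bigl\lceil\frac2{\pi^2}(\ell'+\log4)\log\frac4\delta\Bigr\rceil
\]
distinct nonreal points, avoiding any given finite set, whose Green's functions have sum at least $\log(1/\delta)$ on $\mathcal I'$.
\end{lemma}
\begin{proof}
Write $\mathcal I'=[\log a,\log b]$.
Let $p_j=b\operatorname{dn}((2j-1)\mathrm K/(2J))$, $j=1,\dots,J$, where the Jacobi function and the complete elliptic integral $\mathrm K$ have modulus $\sqrt{1-a^2/b^2}$.
These numbers are distinct.
Put $\Bl_*(\sigma)=\prod_j(\sigma-p_j)/(\sigma+p_j)$.
By Zolotarev's theorem~\cite{Wachspress}, $\max_{[a,b]}|\Bl_*|^2$ is the $J$th Zolotarev number of $[-b,-a]$ and $[a,b]$.
This number is at most $4\exp(-\pi^2J/\log(4b/a))$ by \cite[Section~3]{BT}.
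Thus $|\Bl_*|\le\delta/2$ on $[a,b]$.

Take the points $\tanh(\log p_j+\ii\varphi)$, with any $\varphi\in(0,2\arctan(\delta/2)]$ that avoids the finite set.
Their Blaschke product has modulus $|\Bl_*(\ee^{t-\ii\varphi})|$ at $\ee^t$.
By \eqref{eq:SP}, this is at most $|\Bl_*(\ee^t)|+\tan(\varphi/2)\le\delta$ on $\mathcal I'$.
\end{proof}

If $\ell$ is very large compared with $LM\tau^2$, it is cheaper to discard most of $\mathcal I$ first.

\begin{lemma}\label{lem:bisect}
Let $U=3LM(1+\tau^2)$.
With at most $2+U\lceil\log_2\ell\rceil$ solves, one can find at most $U$ intervals of length one that cover $t_1,\dots,t_m$.
\end{lemma}
\begin{proof}
Let the columns of $Q$ be an orthonormal basis of $\mathcal V$, and put
\[
\chi_s(x)=\frac{(1-x)^2}{(1-x)^2+\ee^{-4s}(1+x)^2},\qquad
F(s)=\operatorname{tr}Q^\Hs\chi_s(T)Q=\sum_k\chi_s(\lambda_k)\|Q^\Hs\bv e_k\|^2.
\]
Every term is nondecreasing in $s$, and $0\le F\le LM$.
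The poles of $\chi_s$ are $z=\tanh(s+\ii\pi/4)$ and $\bar z$, which lie on the unit circle.
Hence $F(s)$ is determined by $Q^\Hs(z-T)^{-1}Q$.
By partial fractions, this matrix is obtained from the $B$-inner products of $V,Y_1,\dots,Y_{M-1}$ and $(zB-A)^{-1}BV$.
So one value of $F$ costs one solve.

Call an interval \emph{heavy} if $F$ increases on it by at least $1/(3(1+\tau^2))$.
At most $U$ nonoverlapping intervals are heavy.
Condition \eqref{eq:tau} with $\bv x=\bv e_i$ gives $\|Q^\Hs\bv e_i\|^2\ge1/(1+\tau^2)$ for $i\le m$.
Moreover, $\chi_s(\lambda_i)=\frac12(1+\tanh2(s-t_i))$ increases by at least $\frac12\tanh1>\frac13$ on any interval of length at least one that contains $t_i$.
Every such interval is therefore heavy.
Start with an interval of length $2^{\lceil\log_2\ell\rceil}$ containing $\mathcal I$, and bisect the heavy intervals until the length is one.
Apart from the two end points, each level needs at most $U$ values of $F$.
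\end{proof}

For $\delta\le1/10$, Lemma~\ref{lem:zol} needs at most $\log(4/\delta)$ points on an interval of length one.
Applying it either to $\mathcal I$ or to the intervals of Lemma~\ref{lem:bisect}, we reach $\beta\le\delta$ with at most
\begin{equation}\label{eq:stage1}
N_{\mathrm I}(\delta)=\min\Bigl\{\Bigl\lceil\frac2{\pi^2}(\ell+\log4)\log\frac4\delta\Bigr\rceil,\ 2+U\Bigl(\lceil\log_2\ell\rceil+\log\frac4\delta\Bigr)\Bigr\}
\end{equation}
solves.
Algorithm~\ref{alg} adds the second stage.
Its parameter $\kappa$ shifts work between the stages, and the default is $\kappa=0$.

\begin{algorithm}
\caption{Verification with adaptive points.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Scaled pencil, $m$, $V$, $z_1,\dots,z_{M-1}$, $\ell$, $\tau$, $\eps$, and $\kappa\ge0$.
\ENSURE $[\underline\lambda_i,\overline\lambda_i]\ni\lambda_i$, $i=1,\dots,m$.
\STATE Solve at $z_1,\dots,z_{M-1}$, and set $\delta=\ee^{-\kappa/2}/(10\tau)$.
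\STATE Solve at the points given by the cheaper alternative in \eqref{eq:stage1}.
\STATE Compute the enclosures \eqref{eq:encl} and their largest relative width $d$.
\WHILE{$d>\eps$}
\STATE Set $c_i=(\artanh\underline\lambda_i+\artanh\overline\lambda_i)/2$ for $i=1,\dots,m$.
\STATE Solve at $\tanh(c_i+\ii\varphi_i)$, $i=1,\dots,m$, with $\varphi_i\in(0,d/2]$ keeping all points distinct.
\STATE Append the solutions to $Y$ and $Z$, and recompute \eqref{eq:encl} and $d$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:count}
Let $\ell\ge1$ and $0<\eps\le1/\ee$, and assume \eqref{eq:tau}.
In exact arithmetic, Algorithm~\ref{alg} encloses $\lambda_1,\dots,\lambda_m$ with relative widths at most $\eps$, using at most
\[
M-1+N_{\mathrm I}\Bigl(\frac{\ee^{-\kappa/2}}{10\tau}\Bigr)+m\max\Bigl\{0,\Bigl\lceil\log_3\frac{\log(1/\eps)}{1+\kappa}\Bigr\rceil\Bigr\}
\]
solves.
For $\kappa=0$, this is at most
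\begin{equation}\label{eq:count}
M-1+\Bigl\lceil\frac2{\pi^2}(\ell+\log4)\log(40\tau)\Bigr\rceil+m\Bigl\lceil\log_3\log\frac1\eps\Bigr\rceil.
\end{equation}
\end{theorem}
\begin{proof}
Let $D=30\tau^2\beta^2$ for the current points.
After line~2, $D\le0.3\ee^{-\kappa}\le\ee^{-1-\kappa}$.
Adding points decreases $\beta$, so Theorem~\ref{th:main} gives $d\le D$ from then on.
The $i$th new point $z$ of a round has $|t_i-c_i|\le D/2$ and $\varphi_i\le D/2$.
By \eqref{eq:G},
\[
\ee^{-2G(t_i,z)}=\frac{\cosh(t_i-c_i)-\cos\varphi_i}{\cosh(t_i-c_i)+\cos\varphi_i}\le(t_i-c_i)^2+\varphi_i^2\le D^2.
\]
The other new points only increase $\Phi(t_i)$.
Hence a round replaces $D$ by at most $D^3$, and $d\le\exp(-3^k(1+\kappa))$ after $k$ rounds.
\end{proof}

The solves at the points of Lemma~\ref{lem:zol} are independent of each other, as are those within a round.
By Lemma~\ref{lem:lehmann}, wrong guesses for $\ell$ or $\tau$ can make the algorithm slow or leave an enclosure too wide, but cannot make an enclosure false.
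In particular, with $\hat\rho=\rho$ no verified bound for the nearest outer eigenvalue is needed, whereas \cite{IMT1,IMT2} require one.

Rounding errors can be included as follows.
Enclose the $Y_j$ as in \cite[Section~4]{IMT1}, compute a floating-point matrix $C$ with $k$ columns, and check in interval arithmetic that $C^\Hs K(l,u)C$ is negative definite.
Success proves $\nu(l,u)\ge k$.
The working precision then limits the attainable width, and we do not analyze that limit.

\section{Optimality}\label{sec:opt}
Let $\mathcal P(m,\ell,\tau)$ be the class of problems, of any order $n$, with the following properties.
The matrix $B$ is the identity, $M=1$, the block $V$ has $m$ orthonormal columns, and \eqref{eq:tau} holds.
Exactly $m$ eigenvalues lie in $(-1,1)$, and $t_1,\dots,t_m\in\mathcal I$.

A \emph{method} is a deterministic procedure that receives $V$, $m$, $\ell$, $\tau$, and $\eps$.
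In each step it chooses $z\in\mathbb C\setminus E$ and a matrix $R$ with at most $W$ columns.
It then obtains $(zB-A)^{-1}R$, or learns that $z$ is an eigenvalue.
The number $W$ is arbitrary but independent of $n$.
Both $z$ and $R$ may depend on all earlier answers, and a repeated point counts again.
Let $N^*=N^*(m,\ell,\tau,\eps)$ be the least number of steps in which some method encloses every $\lambda_i$ with relative width at most $\eps$, for all problems in $\mathcal P(m,\ell,\tau)$.
Theorem~\ref{th:count} bounds $N^*$ from above.
Throughout this section $\ell\ge1$, and $\Bl_k$ and $\Phi_k$ refer to the first $k$ points.

\paragraph{Reduction to measures}
The point of $E\cup\{\infty\}$ corresponding to $\sigma=\ii y$ is $\xi(y)=(y^2+1)/(y^2-1)$.
A \emph{state} $(t,w,p)$ consists of $t\in\mathcal I$, $w\ge0$, and a positive function $p$ on $\mathbb R$ with $w+\int p=1$.
It represents the probability measure
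\[
f\mapsto wf(\tanh t)+\int_{\mathbb R}f(\xi(y))p(y)\dd y,
\]
whose atom is absent if $w=0$.
Let $\mathcal R_k$ consist of the real polynomials of degree at most $2k$ divided by $\prod_{j\le k}(x-z_j)(x-\bar z_j)$.
Two states are \emph{$k$-equivalent} if their atoms avoid $z_1,\dots,z_k$ and their measures agree on $\mathcal R_k$.

\begin{lemma}\label{lem:oracle}
Consider a method with $N$ steps and an adversary who holds $m$ states.
On seeing $z_{k+1}$, the adversary replaces each state by a $k$-equivalent one whose atom is not at $z_{k+1}$.
For $n=m(2N+2)+NW$, the adversary can answer so that the following holds.
Take any $m$ states that are $N$-equivalent to the final ones and have $w\ge\tau^{-2}$.
Then some problem in $\mathcal P(m,\ell,\tau)$ produces the given answers, and its eigenvalues in $(-1,1)$ are the atoms of these states.
\end{lemma}
\begin{proof}
Let $\mathcal Q_k$ consist of the complex polynomials of degree at most $k$ divided by $\prod_{j\le k}(z_j-x)$.
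On the real line, $|f|^2\in\mathcal R_k$ for $f\in\mathcal Q_k$.
Hence the $m$ measures define an inner product on $\mathcal Q_k^m$ that is unchanged by $k$-equivalence.
The adversary keeps an isometry $\iota:\mathcal Q_k^m\to\mathbb C^n$ and a subspace $\mathcal J$ orthogonal to its range.
Initially $\mathcal J=\{\bv0\}$, and $\iota$ maps the constant unit vectors to the columns of $V$.

Given a query $(z,R)$, enlarge $\mathcal J$ by at most $W$ dimensions so that each column of $R$ has the form $\iota f+\bv u$ with $f\in\mathcal Q_k^m$ and $\bv u\in\mathcal J$.
Replace the states, and extend $\iota$ isometrically to $\mathcal Q_{k+1}^m$ with range orthogonal to $\mathcal J$.
Answer with the columns $\iota(f/(z-x))+\bv u/(z-2)$.

Now take $m$ states as in the statement.
By Richter's theorem~\cite{Richter}, the integrals of $d$ real integrable functions against a positive measure are reproduced by a positive measure with at most $d$ atoms on the same set.
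Apply it to each $p(y)\dd y$ on $\mathbb R\setminus\{\pm1\}$ and a basis of $\mathcal R_N$.
We obtain measures $\mu_1,\dots,\mu_m$ that agree with the states on $\mathcal R_N$, each consisting of the original atom and at most $2N+1$ atoms in $E$.
Then $\mathcal Q_N^m$ embeds isometrically in $\bigoplus_iL^2(\mu_i)$.
Extend $\iota$ to this space, with range orthogonal to $\mathcal J$.
Let $A$ act as multiplication by $x$ on the range of $\iota$, and as multiplication by $2$ on its orthogonal complement.
This Hermitian matrix produces all the answers and has the required eigenvalues.
Condition \eqref{eq:tau} holds because $1-w\le\tau^2w$ in each of the $m$ orthogonal summands.
\end{proof}

The next lemma creates or moves an atom without changing the answers.
Put
\[
P_t(y)=\frac{\ee^t}{\pi(\ee^{2t}+y^2)},\qquad Q_t(y)=\frac y{\pi(\ee^{2t}+y^2)},\qquad C_k(\sigma)=\Bl_k(\sigma)\overline{\Bl_k(\bar\sigma)}.
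\]

\begin{lemma}\label{lem:move}
Let $t,t'\in\mathcal I$ with $\Phi_k(t)$ and $\Phi_k(t')$ finite.
Each assertion below holds provided that its bound on $|p'-p|$ is smaller than $p$ everywhere.
\begin{enumerate}
\item[(a)] A state with density $p$ and no atom is $k$-equivalent to a state $(t,w,p')$ with prescribed $w>0$ and $|p'-p|\le w\ee^{2\Phi_k(t)}P_t$.
\item[(b)] A state $(t,w,p)$ is $k$-equivalent to a state $(t',w',p')$ with $w'=w\ee^{2\Phi_k(t)-2\Phi_k(t')}$ and $|p'-p|\le w\ee^{2\Phi_k(t)}|P_{t'}-P_t|$.
\item[(c)] Assertion (b) also holds with the bound $|p'-p|\le w\ee^{2\Phi_k(t)}|\operatorname{Im}C_k(\ii y)|\,|Q_{t'}-Q_t|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $f\in\mathcal R_k$, let $F(\sigma)=C_k(\sigma)f((\sigma^2-1)/(\sigma^2+1))$.
In the closed right half-plane, the zeros of $C_k$ cancel all poles of the second factor, so $F$ is analytic and bounded there.
Also, $F(\ee^t)=\ee^{-2\Phi_k(t)}f(\tanh t)$ is real.
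Taking real parts in the Poisson formula gives
\begin{equation}\label{eq:poisson}
\ee^{-2\Phi_k(t)}f(\tanh t)-\int f(\xi(y))\operatorname{Re}C_k(\ii y)P_t(y)\dd y=0.
\end{equation}
The left side is a signed measure that annihilates $\mathcal R_k$, and $|C_k(\ii y)|=1$.
Adding $w\ee^{2\Phi_k(t)}$ times this measure proves (a).
Adding the same multiple of the difference of the measures for $t'$ and $t$ proves (b).
The total mass is preserved because $1\in\mathcal R_k$.

By Cauchy's formula, the integral
\[
\frac1{2\pi}\int F(\ii y)\Bigl(\frac1{\ee^{t'}\mp\ii y}-\frac1{\ee^t\mp\ii y}\Bigr)\dd y
\]
equals $F(\ee^{t'})-F(\ee^t)$ for the upper sign and zero for the lower sign.
Subtracting and taking real parts gives
\[
F(\ee^{t'})-F(\ee^t)+\int f(\xi(y))\operatorname{Im}C_k(\ii y)\,(Q_{t'}(y)-Q_t(y))\dd y=0,
\]
which proves (c) in the same way.
\end{proof}

We record three estimates.
By \eqref{eq:SP} and by differentiation,
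\begin{equation}\label{eq:lip}
\bigl|\ee^{-\Phi_k(t')}-\ee^{-\Phi_k(t)}\bigr|\le|t'-t|/2,\qquad|\partial_tP_t|\le P_t.
\end{equation}
The second inequality gives $P_{t'}\ge\ee^{-|t'-t|}P_t$.
Hence the probability density $p_0=\ell^{-1}\int_{\mathcal I}P_t\dd t$ satisfies
\begin{equation}\label{eq:p0}
P_t\le\frac{\ell\,p_0}{1-\ee^{-\ell}}\le2\ell\,p_0,\qquad t\in\mathcal I.
\end{equation}

\paragraph{Prescribed points}
We first show that Theorem~\ref{th:main} cannot be improved by a different use of the same points.

\begin{theorem}\label{th:sharp}
Let $\ell\ge1$ and $\tau\ge2$.
Suppose that a method uses points $z_1,\dots,z_N$ fixed in advance and attains accuracy $\eps$ on $\mathcal P(m,\ell,\tau)$.
Put $\beta_{\mathcal I}=\max_{t\in\mathcal I}\ee^{-\Phi_N(t)}$.
Then
\[
\eps\ge\tfrac18\min\{\tau^2\beta_{\mathcal I}^2,\ \beta_{\mathcal I}\}.
\]
\end{theorem}
\begin{proof}
Let $d\le1/8$ be the right side, let $t$ attain the maximum, and choose $t'\in\mathcal I$ with $|t'-t|=d$.
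The adversary keeps $m$ copies of the state $(t,w,(1-w)P_t)$ with $w=2\tau^{-2}\le1/2$.
After the last step, apply Lemma~\ref{lem:move}(b).
By \eqref{eq:lip}, the density changes by at most $w\beta_{\mathcal I}^{-2}(\ee^d-1)P_t<P_t/2$, and $w'\ge(15/16)^2w\ge\tau^{-2}$.
By Lemma~\ref{lem:oracle}, the output must contain both $\tanh t$ and $\tanh t'$.
\end{proof}

If $\beta_{\mathcal I}\le\min\{\tau^{-2},(10\tau)^{-1}\}$, the worst-case bounds of Theorems~\ref{th:main} and \ref{th:sharp} differ by the factor $240$.
Also, \eqref{eq:Gint} gives $\beta_{\mathcal I}\ge\exp(-\pi^2N/(2\ell))$, so prescribed points require $N\ge\pi^{-2}\ell\log(1/(8\eps))$.
Adaptivity is therefore essential in Theorem~\ref{th:count}.

\paragraph{Adaptive points}
In the next proof, the adversary first withholds all $m$ eigenvalues.
It then places them where the method has looked least, and moves each one away from every point that comes near it.

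\begin{theorem}\label{th:lower}
Let $\ell\ge1$, $\tau^2>8\ell$, $0<\eta\le1$, and $0<\eps<\eta\ell$.
Put
\[
\Theta=\frac12\log\frac{\tau^2}{8\ell},\qquad N_0=\Bigl\lfloor(1-\eta)\frac2{\pi^2}\ell\,\Theta\Bigr\rfloor,\qquad N_1=N^*-N_0.
\]
Then $N_1\ge1$ and
\begin{equation}\label{eq:lower}
\log\frac1\eps\le6\cdot3^{N_1/m}\Bigl(\Theta+3+\frac{42N_1}{\eta\ell}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Creating the atoms.}
During the first $N_0$ steps, all states have density $p_0$ and no atom.
By \eqref{eq:Gint} and Markov's inequality, the compact set $\mathcal G=\{t\in\mathcal I:\Phi_{N_0}(t)\le\Theta\}$ has measure at least $\eta\ell$.
By Lemma~\ref{lem:move}(a) and \eqref{eq:p0}, an atom of weight $2\tau^{-2}$ can be created at any $t\in\mathcal G$, changing the density by at most $p_0/2$.
If $N^*\le N_0$, pad the method to $N_0$ steps.
By Lemma~\ref{lem:oracle}, its output must contain $\tanh t$ for all $t\in\mathcal G$, which contradicts $\eps<\eta\ell$.
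Thus $N_1\ge1$.

Let $m'=\min\{m,N_1\}$, $\Delta=\eta\ell/(2m')$, and $c=\max\{0,\log(1/\Delta)\}$.
The part of $\mathcal G$ at distance at least $\Delta/2$ from the ends of $\mathcal I$ has measure at least $m'\Delta$.
A greedy choice from the left gives centers $u_1,\dots,u_{m'}$ in it, with mutual distances at least $\Delta$.
Create the atom of state $i$ at $t=u_i$.
The remaining $m-m'$ states are kept identical to the first.

\emph{Moving the atoms.}
The $j$th move of a state, made when $k$ queries have been answered, applies Lemma~\ref{lem:move}(b) with
\[
|t'-t|=d_j=2^{-j-2}\ee^{-c-2\Phi_k(t)}.
\]
Any sequence of such moves is allowed, for three reasons.
First, the total displacement is at most $\Delta/4$, so the atoms stay in $\mathcal I$ and keep their order.
Second, \eqref{eq:lip} gives
\begin{equation}\label{eq:ratio}
\bigl|\ee^{\Phi_k(t)-\Phi_k(t')}-1\bigr|\le2^{-j-3}.
\end{equation}
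Hence the weight changes in total by a factor in $[(7/8)^2,\ee^{1/4}]$, and $\tau^{-2}\le w\le4\tau^{-2}\le1/(2\ell)$.
Third, by \eqref{eq:lip} and \eqref{eq:p0}, the move changes the density by at most $w\ee^{2\Phi_k(t)}d_j\cdot2\ell p_0\le2^{-j-2}p_0$.
So the density stays at least $p_0/4$.

Call a later point $z_{k+1}=\tanh(s+\ii\varphi)$ \emph{near} state $i$ if $|s-u_i|<\Delta/2$, and \emph{far} from it otherwise.
It is near at most one of the $m'$ states.
Before answering, the adversary moves that state away from $s$, so that $|t'-s|\ge d_j$.
By \eqref{eq:Gint}, $G(t',z_{k+1})\le\log\coth(d_j/2)\le\log(3/d_j)$.
Together with \eqref{eq:ratio}, this gives
\[
\Phi_{k+1}(t')\le3\Phi_k(t)+j\log2+c+\log12+\log\tfrac{16}{15}\le3\Phi_k(t)+j+c+3.
\]
Let $j_i$ count the moves of state $i$ so far, and put $\Psi_i=\Phi_k(t)+j_i+c+3$, with the current $k$ and the current position $t$ of that state.
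The last inequality shows that a near point multiplies $\Psi_i$ by at most $3$.

A far point adds $G(t,z_{k+1})$ to $\Psi_i$.
On either side of $s$, the $h$th far state has $|t-s|\ge(h-\frac12)\Delta-\frac14\Delta\ge h\Delta/4$.
So the sum of these additions over the $m'$ states is at most
\[
2\sum_{h\ge1}\log\coth\frac{h\Delta}8\le\frac8\Delta\int_0^\infty\log\coth\frac u2\dd u=\frac{2\pi^2}\Delta.
\]

\emph{The final uncertainty.}
Let $F_i$ be the total added to $\Psi_i$ by far points.
At the end,
\[
\Psi_i\le3^{j_i}(\Theta+c+3+F_i),\qquad\sum_ij_i\le N_1,\qquad\frac1{m'}\sum_iF_i\le\frac{4\pi^2N_1}{\eta\ell}.
\]
We have $c\le1/\Delta\le2N_1/(\eta\ell)$ and $N_1/m'\le1+N_1/m$.
By the inequality of arithmetic and geometric means, some state $i$ satisfies
\[
\Psi_i\le3^{1+N_1/m}\bigl(\Theta+3+42N_1/(\eta\ell)\bigr).
\]
This state can make one more move, whose length $d$ satisfies $\log(1/d)\le2\Psi_i$.
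By Lemma~\ref{lem:oracle}, the configurations before and after that move are both consistent with all the answers.
Hence $\eps\ge d$, which proves \eqref{eq:lower}.
\end{proof}

For bounded $\tau$, the dependence on $\ell$ in Lemma~\ref{lem:bisect} is also unavoidable.

\begin{theorem}\label{th:loglog}
There is an absolute constant $\ell_0$ such that $N^*>\log_2(\ell/(8\log\ell))$ whenever $\ell\ge\ell_0$, $\tau\ge2$, and $\eps\le1$.
\end{theorem}
\begin{proof}
Suppose that a method takes $N\le\log_2(\ell/(8\log\ell))$ steps.
The $m$ states are identical and start as $(0,\frac12,\frac12p_0)$.
After $k$ steps, $t$ is the midpoint of an interval $\mathcal I_k$ of length $2^{-k}\ell\ge8\log\ell$ whose interior contains none of $s_1,\dots,s_k$.
Here $\mathcal I_0=\mathcal I$.
On seeing $z_{k+1}$, let $\mathcal I_{k+1}$ be a half of $\mathcal I_k$ whose interior misses $s_{k+1}$, and move to its midpoint $t'$ by Lemma~\ref{lem:move}(c).
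After the last step, make one more such move.
Its length is at least $2\log\ell>1$, so by Lemma~\ref{lem:oracle} it suffices to show that all $N+1$ moves are allowed and keep $w\ge1/4$.

In each move, the segment between $t$ and $t'$ is at distance at least $2\log\ell$ from $s_1,\dots,s_k$.
On it, $\Phi_k=O(N\ell^{-2})$ by \eqref{eq:Gint}.
Hence $w=\frac12+o(1)$ throughout, and $w\ee^{2\Phi_k(t)}\le1$ for large $\ell$.

Let $u=\log|y|$, and let $D$ be the distance from $u$ to the segment.
We have $\pi|y|P_t=1/(2\cosh(u-t))$ and $\pi yQ_t=1/(1+\ee^{2(t-u)})$.
With \eqref{eq:p0}, these give
\[
\pi|y|\,p_0\ge\frac{\ee^{-D}}{4\ell},\qquad\pi|y|\,|Q_{t'}-Q_t|\le\ee^{-2D}.
\]
The factor of $C_k(\ii y)$ belonging to $z_j$ has modulus one, and its distance from $1$ is
\[
\frac{2\cos\varphi_j}{\sqrt{\sinh^2(u-s_j)+\cos^2\varphi_j}}\le\frac2{\cosh(u-s_j)}\le4\ell^{-2}\ee^D.
\]
Thus $|\operatorname{Im}C_k(\ii y)|\le4N\ell^{-2}\ee^D$, and a move changes the density by at most $16Np_0/\ell$.
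The total change is at most $16N(N+1)p_0/\ell$, which is less than $p_0/2$ for large $\ell$.
\end{proof}

Combining the bounds gives the optimal number of solves.

\begin{theorem}\label{th:optimal}
Let $\ell\ge1$ and $0<\eps\le1/\ee$.
\begin{enumerate}
\item[(i)] For all $m\ge1$ and $\tau\ge8\ell$, with absolute constants,
\[
N^*\asymp\ell\log\tau+m\log\Bigl(1+\frac\ell m\log\frac1\eps\Bigr).
\]
\item[(ii)] Let $m$ be fixed, $\ell\to\infty$, and $\log\ell=o(\log\tau)$.
Then, uniformly in $\eps$,
\[
N^*=(1+o(1))\Bigl(\frac2{\pi^2}\,\ell\log\tau+m\log_3\log\frac1\eps\Bigr).
\]
\item[(iii)] For $\tau\ge3$, with constants depending only on $m$ and $\tau$,
\[
N^*\asymp1+\log\ell+\log\log(1/\eps).
\]
\end{enumerate}
Algorithm~\ref{alg}, with a suitable $\kappa$, attains all three.
\end{theorem}
\begin{proof}
(i) Put $\Lambda=\ell\log(1/\eps)$, and use $\kappa=\min\{\Lambda,m\}/\ell$ in Theorem~\ref{th:count}.
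The first stage costs $O(\ell\log\tau+\min\{\Lambda,m\})$ solves.
The second costs none if $\Lambda\le m$, and at most $m\lceil\log_3(\Lambda/m)\rceil$ otherwise.
This gives the upper bound.

For the lower bound, take $\eta=1/2$ in Theorem~\ref{th:lower}.
Since $\frac12\log\tau\le\Theta\le\log\tau$, we get $N^*\ge N_0+1\ge\ell\log\tau/(2\pi^2)$.
Multiplying \eqref{eq:lower} by $\ell$ then gives $\Lambda\le CN^*3^{N^*/m}$ with an absolute constant $C$.
Hence
\[
1+\Lambda/m\le(1+CN^*/m)\,3^{N^*/m}\le\ee^{(C+2)N^*/m}.
\]

(ii) The upper bound is \eqref{eq:count}.
Fix $\eta\in(0,1)$.
We have $\Theta=(1-o(1))\log\tau$, so $N_0=(1-\eta-o(1))\,2\pi^{-2}\ell\log\tau$.
For large $\ell$, the last factor in \eqref{eq:lower} is at most $2N^*$.
Therefore
\[
N^*+m\log_3(12N^*)\ge N_0+m\log_3\log(1/\eps).
\]
The left side is $(1+o(1))N^*$ because $N^*>N_0\to\infty$.
Now let $\eta\to0$.

(iii) The upper bound follows from Theorem~\ref{th:count} with $\kappa=0$ and the second alternative in \eqref{eq:stage1}.
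Since $\mathcal P(m,1,\tau)\subset\mathcal P(m,\ell,\tau)$, Theorem~\ref{th:lower} for the smaller class with $\eta=1$ gives $N^*\ge1$ and
\[
\log(1/\eps)\le6\cdot3^{N^*/m}(\log\tau+3+42N^*).
\]
Thus $1+\log\log(1/\eps)=O(N^*)$.
Theorem~\ref{th:loglog} gives $\log\ell=O(N^*)$.
\end{proof}

\section{Examples}\label{sec:ex}
Table~\ref{tab} evaluates the bounds for $m=4$, $M=1$, $\tau^2=\|V^\Hs BV\|\|H_1^\dagger\|=10^6$, and $\eps=10^{-15}$.
The entries come from the formulas and are not experimental results.
For the earlier methods, we solve $\tau^2q^N=\eps$ and $\tau^2q^{2N}=\eps$, which omits their factor $\operatorname{rank}B-m$.
The first three counts use the same family of trapezoidal points.

\begin{table}[ht]
\centering
\caption{Number of shifted systems called for by the error bounds.}\label{tab}
\begin{tabular}{c|cccc}
\hline
$g=1-q$ & Hankel \cite{IMT1} & Rayleigh--Ritz \cite{IMT2} & Corollary~\ref{cor:trap} & Bound \eqref{eq:count}\\
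\hline
$10^{-2}$ & $4.8\cdot10^{3}$ & $2.4\cdot10^{3}$ & $4.1\cdot10^{2}$ & $31$\\
$10^{-6}$ & $4.8\cdot10^{7}$ & $2.4\cdot10^{7}$ & $4.1\cdot10^{4}$ & $51$\\
$10^{-10}$ & $4.8\cdot10^{11}$ & $2.4\cdot10^{11}$ & $4.1\cdot10^{6}$ & $70$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
We bounded the widths of Lehmann enclosures formed from shifted solves by a Blaschke product of the shifts.
For the trapezoidal points, this reduces the dependence on the gap from $g^{-1}$ to $g^{-1/2}$.
For adaptive points, it gives a number of solves that is optimal in the three regimes of Theorem~\ref{th:optimal}.
The number $m$ of eigenvalues remains an input, as in \cite{IMT1,IMT2}.
Our lower bounds do not cover randomized methods, or methods that use other information about the pencil, such as the inertia of a factorization.
The joint dependence on $\ell$ and $\tau$ for $\tau<8\ell$, and the accuracy attainable in floating-point arithmetic, are left open.

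\appendix
\section{Spectral representation of a matrix pencil}\label{app}
We prove \eqref{eq:spec} without any assumption on the Jordan structure at infinity.
Let $z$ be nonreal and $(zB-A)\bv x=\bv0$.
The imaginary part of $\bv x^\Hs(zB-A)\bv x$ shows that $B\bv x=\bv0$, and then $A\bv x=\bv0$.
Regularity gives $\bv x=\bv0$.

The matrices $X(z)=B^{1/2}(zB-A)^{-1}B^{1/2}$ satisfy
\[
X(z)^\Hs=X(\bar z),\qquad X(z)-X(z')=(z'-z)X(z)X(z').
\]
Hence they commute, and $X(\ii)$ is normal.
Let $\bv e_k$ be an orthonormal basis of its eigenvectors.
Taking $z=\ii$ and $z'=-\ii$ shows that each eigenvalue $\theta$ satisfies $\operatorname{Im}\theta=-|\theta|^2$.
So it has the form $1/(\ii-\lambda_k)$ with $\lambda_k\in\mathbb R\cup\{\infty\}$.
The identity $X(z)(\mathrm I+(z-\ii)X(\ii))=X(\ii)$ now gives \eqref{eq:spec}.
Finally,
\[
\frac{\det(zB-A)}{\det(\ii B-A)}=\det\bigl(\mathrm I+(z-\ii)X(\ii)\bigr)=\prod_{\lambda_k\ne\infty}\frac{z-\lambda_k}{\ii-\lambda_k},
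\]
so the finite $\lambda_k$ are the eigenvalues of \eqref{eq:gevp}, with multiplicity.

\begin{thebibliography}{99}
\bibitem{AT} A.~P. Austin and L.~N. Trefethen, Computing eigenvalues of real symmetric matrices with rational filters in real arithmetic, SIAM J. Sci. Comput. 37 (2015), A1365--A1387.
\bibitem{BBB} G.~R. Barrenechea, L.~Boulton, and N.~Boussa\"id, Eigenvalue enclosures, arXiv:1306.5354, 2013.
\bibitem{Beattie} C.~Beattie, Variations of Ritz and Lehmann bounds, arXiv:math/9805029, 1998.
\bibitem{BGV} B.~Beckermann, S.~G\"uttel, and R.~Vandebril, On the convergence of rational Ritz values, SIAM J. Matrix Anal. Appl. 31 (2010), 1740--1774.
\bibitem{BR} B.~Beckermann and L.~Reichel, Error estimates and evaluation of matrix functions via the Faber transform, SIAM J. Numer. Anal. 47 (2009), 3849--3883.
\bibitem{BT} B.~Beckermann and A.~Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017), 1227--1248; arXiv:1609.09494.
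\bibitem{Behnke} H.~Behnke, The calculation of guaranteed bounds for eigenvalues using complementary variational principles, Computing 47 (1991), 11--27.
\bibitem{GPTV} S.~G\"uttel, E.~Polizzi, P.~T.~P. Tang, and G.~Viaud, Zolotarev quadrature rules and load balancing for the FEAST eigensolver, SIAM J. Sci. Comput. 37 (2015), A2100--A2122.
\bibitem{ISN} T.~Ikegami, T.~Sakurai, and U.~Nagashima, A filter diagonalization for generalized eigenvalue problems based on the Sakurai--Sugiura projection method, J. Comput. Appl. Math. 233 (2010), 1927--1936.
\bibitem{IMT1} A.~Imakura, K.~Morikuni, and A.~Takayasu, Verified partial eigenvalue computations using contour integrals for Hermitian generalized eigenproblems, J. Comput. Appl. Math. 369 (2020), 112543; arXiv:1904.06277.
\bibitem{IMT2} A.~Imakura, K.~Morikuni, and A.~Takayasu, Verified eigenvalue and eigenvector computations using complex moments and the Rayleigh--Ritz procedure for generalized Hermitian eigenvalue problems, J. Comput. Appl. Math. 424 (2023), 114994; arXiv:2110.01822.
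\bibitem{Kuczynski} J.~Kuczy\'nski, On the optimal solution of large eigenpair problems, J. Complexity 2 (1986), 131--162.
\bibitem{Lehmann} N.~J. Lehmann, Optimale Eigenwerteinschlie{\ss}ungen, Numer. Math. 5 (1963), 246--272.
\bibitem{Nemirovsky} A.~S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992), 153--175.
\bibitem{Parlett} B.~N. Parlett, The Symmetric Eigenvalue Problem, SIAM, Philadelphia, 1998.
\bibitem{Richter} H.~Richter, Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten, Bl. Deutsch. Ges. Versicherungsmath. 3 (1957), 147--162.
\bibitem{Ruhe} A.~Ruhe, Rational Krylov sequence methods for eigenvalue computation, Linear Algebra Appl. 58 (1984), 391--405.
\bibitem{Rump} S.~M. Rump, Verification methods: Rigorous results using floating-point arithmetic, Acta Numer. 19 (2010), 287--449.
\bibitem{SN} N.~Shao and Y.~Nakatsukasa, Convergence analysis of a nonlinear eigensolver based on rational approximation of the resolvent, arXiv:2607.10377, 2026.
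\bibitem{Wachspress} E.~Wachspress, The ADI Model Problem, Springer, New York, 2013.
\bibitem{Yamamoto} N.~Yamamoto, A simple method for error bounds of eigenvalues of symmetric matrices, Linear Algebra Appl. 324 (2001), 227--234.
\end{thebibliography}

\end{document}
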